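# Min-Max Optimization Without Smoothness: A Convergent Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a stochastic first-order algorithm that finds a local min-max equilibrium of any bounded nonconvex-nonconcave loss that is Lipschitz in the max-player's variable. Earlier guarantees for this kind of equilibrium need Lipschitz gradients, which rules out ReLU networks. We measure the max-player's progress over steps of length $\rho$. For $b$-bounded, $G$-Lipschitz losses and small $\rho$, the algorithm makes $\tilde O(G^2b^3/(\omega\delta^2\rho\varepsilon^3))$ oracle calls, in any dimension and under convex constraints. Here $\varepsilon$ is the max-player's tolerance, and a proposal of the min-player gains more than $\delta$ with probability below $\omega$. We prove a lower bound that matches in all six parameters, up to logarithms. On smooth losses our theorem implies the equilibrium guarantee of Mangoubi, Sachdeva and Vishnoi, and lowers its cost from $\tilde O(d^2L^2b^6\varepsilon^{-11})$ to $\tilde O(d^2L^2b^5\varepsilon^{-8})$.

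## 1 Introduction

We study $\min_x\max_y f(x,y)$ when $f$ need not be convex, concave or differentiable. The motivating case is GAN training, where $x$ and $y$ are the weights of the generator and the discriminator.

Mangoubi, Sachdeva & Vishnoi (2020), henceforth MSV, showed that a local equilibrium can be found from any starting point if the max-player is greedy. At their equilibrium, the max-player has no direction of ascent with slope above $\varepsilon$. Moreover, it can answer most proposals of the min-player by climbing a path of slope above $\varepsilon$ until the loss is nearly restored. Their Theorem 2.3 finds such a point in polynomial time when every sample loss is bounded and has a Lipschitz gradient. Keswani et al. (2022) made the bound independent of the dimension, for the Euclidean norm and an arbitrary proposal distribution.

Both proofs use smoothness to reach a small gradient, and again to control the slope between iterates. A ReLU discriminator has a discontinuous gradient, so neither theorem applies to it.

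**Our contributions.** We remove the smoothness assumption and determine the cost of doing so.

1. For every bounded loss that is Lipschitz in $y$, our algorithm finds a local min-max equilibrium at any prescribed scale $\rho>0$ (Theorem 2.3). It allows convex constraints on $y$ and needs no continuity in $x$. In the Euclidean norm its cost is dimension-free.
2. If the *mean* loss has a uniformly continuous $y$-gradient, the output satisfies the original definition of MSV. Under their hypotheses we improve their bound by a factor $b/\varepsilon^3$ (Corollary 2.4).
3. Our bound for Lipschitz losses is optimal up to logarithms among all randomized algorithms, already when $y$ ranges over an interval (Theorem 2.5).
4. The scale $\rho$ enters our definition in two places. The natural strengthening of either one makes the problem intractable (Proposition 2.6).

**Related work**

*Guarantees for min-max optimization.* Stationary points of smooth constrained min-max problems require exponentially many queries (Bernasconi et al., 2026). Efficient methods for nonsmooth losses use additional structure. Examples are a Minty condition (Liu et al., 2021), a Kurdyka–Łojasiewicz condition (Li et al., 2025), and concavity in $y$ (Shi & Luo, 2026). We assume none of these. The preprint arXiv:2612.42792 concerns Goldstein equilibria of two-player Lipschitz games; we have not compared it with our results in detail.

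*Greedy paths.* Greedy max-players were introduced by Mangoubi & Vishnoi (2021), for losses with Lipschitz Hessian. We take the accept/reject loop and the idea of a slowly rising threshold from that paper and from MSV. Our change is to make the threshold a function of the loss, and to vary the accuracy during each response.

*Nonsmooth minimization.* Our stationarity condition comes from Goldstein (1977) and Zhang et al. (2020). Our inner routine is a high-probability variant of the online-to-nonconvex conversion of Cutkosky et al. (2023). Buzaglo & Kornowski (2026) extended that conversion to constraints, through a local Frank–Wolfe gap of the kind we use. We claim no novelty for this routine. One could instead smooth the loss by convolution, but the resulting smoothness constant grows like $\sqrt d$.

**Remark 1.1** (Losses in GANs). *Suppose the data and the generator's outputs are bounded, and the weights of a ReLU discriminator are clipped to a box. Then the Wasserstein, hinge and cross-entropy losses all satisfy our assumptions.*

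## 2 Theoretical results

Let $\mathcal X$ be a measurable space, and let $\mathcal Y\subseteq\mathbb R^d$ be closed and convex with nonempty interior. Let $f=\mathbb E_\xi f_\xi$, where $f_\xi(x,y)$ is jointly measurable. This includes empirical risks. We assume throughout that
$$|f_\xi(x,y)|\le b,\qquad |f_\xi(x,y)-f_\xi(x,y')|\le G\|y-y'\|_2. \tag{1}$$
An oracle call at $(x,y)$ draws a fresh $\xi$ and returns $f_\xi(x,y)$ and $\nabla_yf_\xi(x,y)$. Where the gradient does not exist, it may return any vector. The min-player draws its proposed positions $x'$ from a given Markov kernel $Q_{x,y}$.

The max-player's steps are measured in a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Choose $\kappa$ with $\|h\|_2\le\kappa\|h\|$ for all $h$, and put $\Gamma=\kappa G$. Thus $\Gamma=G$ for the Euclidean norm, and $\Gamma=\sqrt d\,G$ for the $\ell_\infty$-norm used by MSV.

The algorithm has two subroutines, specified in Appendix A:

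- $\mathrm{Value}(x,y,u)$ estimates $f(x,y)$ to within $u$.
- $\mathrm{Probe}(x,y,\gamma)$ returns a point $y^+$ within distance $\rho$ of $y$, and a number $\hat s$. Up to error $\gamma$, this number bounds the local slope from above and the rate of gain at $y^+$ from below.

Define
$$\lambda=\frac{\varepsilon}{8b},\qquad \theta(v)=\frac{3\varepsilon}4-\lambda v,\qquad \mu=\frac{\varepsilon\delta}{72b},\qquad J=\lceil\log_2(2b/\delta)\rceil .$$

---

**Algorithm 1** Min-max optimization for Lipschitz losses

**input:** a point $(x_0,y_0)$, and the number $r$ of rejections to wait for

1. Set $x\leftarrow x_0$, and let $(y,v)$ be the pair accepted by $\mathrm{Respond}(x_0,y_0,2b)$. Abort if this call rejects.
2. Draw $x'\sim Q_{x,y}$ and run $\mathrm{Respond}(x',y,v)$. If it accepts with $(y',v')$, set $(x,y,v)\leftarrow(x',y',v')$.
3. Repeat line 2 until $r$ consecutive calls reject. Return $(x,y)$ and $\theta(v)$.

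**procedure** $\mathrm{Respond}(x',y,v)$

- Set $w\leftarrow y$.
- **For** $u=2^J\delta/3,\ 2^{J-1}\delta/3,\dots,\delta/3$, with $\gamma=\lambda u/3$:
  - **While** $\mathrm{Value}(x',w,u)\le v-2u$:
    - Set $(\hat s,w^+)\leftarrow\mathrm{Probe}(x',w,\gamma)$.
    - **If** $\hat s\le\theta(v)+2\gamma$, stop and **accept** with $(w,v-u)$.
    - Set $w\leftarrow w^+$.
- **Reject.**

---

**Intuition for the algorithm.** The number $v$ is an upper bound on the current loss. After a proposal, the max-player tries to climb back to $v$ at a rate above $\theta(v)$. If it nearly gets there, the proposal is rejected. If it stalls, it has found a stationary point with a lower loss.

Noisy estimates cannot decide whether a slope is just above or just below the threshold. The threshold must therefore rise after an acceptance. We let a drop of $u$ in the loss pay for a rise of $\lambda u$. While the max-player is far below $v$, coarse estimates then suffice.

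### 2.1 Convergence guarantees

We first recall the definition for smooth losses on $\mathcal Y=\mathbb R^d$. Consider continuous, piecewise differentiable paths from $y$ with speed at most 1, along which the right derivative of $f(x,\cdot)$ exceeds $\theta$. Let $\mathcal L_\theta(x,y)$ be the supremum of $f(x,\cdot)$ over their endpoints, including $y$. The equilibrium conditions are
$$\|\nabla_yf(x^\star,y^\star)\|_*\le\theta,\qquad \Pr_{x'\sim Q_{x^\star,y^\star}}\big[\mathcal L_\theta(x',y^\star)<f(x^\star,y^\star)-\delta\big]<\omega. \tag{2}$$
The first condition gives $\mathcal L_\theta(x^\star,y^\star)=f(x^\star,y^\star)$. Definition 2.2 of MSV is therefore (2) with the $\ell_\infty$-norm, $\delta=\omega=\theta$, and proposals given by signs of stochastic gradients.

For Lipschitz losses we replace derivatives along a path by difference quotients.

**Definition 2.1.** *A $\theta$-chain for $f(x,\cdot)$ from $y$ is a sequence $y=w_0,\dots,w_k$ in $\mathcal Y$, with $k\ge0$, such that for every $j\ge1$*
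$$\|w_j-w_{j-1}\|\le\rho\quad\text{and}\quad f(x,w_j)-f(x,w_{j-1})>\theta\rho .$$
*The simulated loss $\mathcal L_{\theta,\rho}(x,y)$ is the supremum of $f(x,w_k)$ over these chains.*

Let $\mathcal K_y=\{h:\|h\|\le\rho,\ y+h\in\mathcal Y\}$. Let $\partial_\rho f(x,y)$ be the closed convex hull of the gradients of $f(x,\cdot)$ at its points of differentiability in $(y+\mathcal K_y)\cap\operatorname{int}\mathcal Y$. The *slope at scale $\rho$* is
$$s_\rho(x,y)=\min_{g\in\partial_\rho f(x,y)}\ \max_{h\in\mathcal K_y}\ \langle g,h\rangle/\rho .$$
Without constraints, this is the least dual norm of an element of $\partial_\rho f(x,y)$.

**Definition 2.2.** *A point $(x^\star,y^\star)$ is a $(\theta,\delta,\omega)$-equilibrium at scale $\rho$ if*
$$s_\rho(x^\star,y^\star)\le\theta, \tag{3}$$
$$\Pr_{x'\sim Q_{x^\star,y^\star}}\big[\mathcal L_{\theta,\rho}(x',y^\star)<f(x^\star,y^\star)-\delta\big]<\omega. \tag{4}$$

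As in (2), both conditions use the same threshold.

**Theorem 2.3** (Main result). *Assume (1). Let $0<\varepsilon\le\Gamma$, $0<\delta\le b$, $\rho>0$ and $\omega,p\in(0,1/2]$. Run Algorithm 1 from any point, with the parameters of Appendix B. With probability at least $1-p$, it stops after $\tilde O(b/(\delta\omega))$ proposals and*
$$\tilde O\left(\frac{\Gamma^2b^3}{\omega\delta^3\varepsilon^2}\Big(1+\frac{\delta}{\rho\varepsilon}\Big)\right) \tag{5}$$
*oracle calls, and its output $(x^\star,y^\star)$, $\theta$ has the following properties. We have $\theta\in[\varepsilon/2,7\varepsilon/8]$, and $(x^\star,y^\star)$ is an $(\varepsilon^\star,\delta,\omega)$-equilibrium at scale $\rho$ for every $\varepsilon^\star\in[\theta,\theta+\mu]$.*

The notation $\tilde O$ hides logarithms of $b/\delta$, $b/(\rho\varepsilon)$, $1/\omega$ and $1/p$.

The proof gives two further properties. First, Respond actually finds the chain required by (4) with probability above $1-\omega$. Second, $y^\star$ is *reachable uphill*: it is joined to $y_0$ by steps of length at most $\rho$, each of which increases $f(x,\cdot)$ for some $x$.

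**Corollary 2.4.** *On the success event of Theorem 2.3, the following hold.*

*(a) Suppose $\mathcal Y=\mathbb R^d$, each $f(x,\cdot)$ is differentiable, and $\|\nabla_yf(x,y)-\nabla_yf(x,y')\|_*\le\mu/3$ whenever $\|y-y'\|\le\rho$. Then (2) holds with threshold $\varepsilon^\star=\theta+\mu/2\in[\varepsilon/2,\varepsilon]$.*

*In particular, suppose each $f_\xi$ is $b$-bounded with $L$-Lipschitz gradient, and $\varepsilon\le1\le b,L$. Then an equilibrium in the sense of MSV is found with $\tilde O(d^2L^2b^5\varepsilon^{-8})$ calls.*

*(b) Suppose $f$ is $L$-weakly concave in $y$, meaning that*
$$f(x,w)\le f(x,z)+\langle\nabla_yf(x,z),w-z\rangle+\tfrac L2\|w-z\|^2$$
*whenever the gradient exists. Put $k=\lceil4\Gamma/\mu\rceil$. If $4Lk\rho\le\mu$ and $k\Gamma\rho\le\delta$, then also $\mathcal L_{\theta+\mu,\rho}(x^\star,y^\star)\le f(x^\star,y^\star)+\delta$.*

Part (a) applies even when the individual sample losses are nonsmooth. Part (b) allows a nonsmooth mean. It says that the chains used to answer the min-player gain almost nothing at $x^\star$ itself.

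**Theorem 2.5** (Lower bound). *There is an absolute constant $\zeta>0$ with the following property. Let $\varepsilon\le\zeta G$, $\delta\le\zeta b$, $\rho\le\zeta\min\{\delta/\varepsilon,b/G\}$ and $\omega\le1/2$, and put*
$$\mathcal N=\frac{G^2b^3}{\omega\delta^2\rho\varepsilon^3}.$$
*There are a set $\mathcal X$, an interval $\mathcal Y$ and a known kernel $Q$ for which the following holds. Suppose an algorithm makes at most $n$ oracle calls. Suppose that on every loss satisfying (1), with probability at least $2/3$, it returns a $(\theta,\delta,\omega)$-equilibrium at scale $\rho$ for some $\theta\in[0,\varepsilon]$. Then $n=\Omega(\mathcal N/\log\mathcal N)$.*

*The same holds for $\mathcal Y=\mathbb R$ if the output must be reachable uphill from $y_0=0$.*

In this range of parameters, (5) is $\tilde O(\mathcal N)$ for the Euclidean norm. We do not claim optimality on the smaller class of smooth losses. Nor do we claim it for unconstrained algorithms that move $y$ downhill. Such algorithms can seek joint local minima, which first-order definitions admit (Mangoubi & Vishnoi, 2021).

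**Comparison to other notions of local optimality.** Condition (3) rules out directions that ascend for all nearby gradients. For a general Lipschitz loss, it does not rule out every chain from $y^\star$. Condition (4) does not control the loss inside a step. Neither limitation can be removed.

**Proposition 2.6.** *Let $4\varepsilon\le G$, $20\rho\varepsilon\le b$ and $2\delta\le b$. Use the Euclidean norm and exact oracles, allow any threshold $\theta\in[0,\varepsilon]$, and require success probability $2/3$.*

*(a) If (3) is replaced by $\mathcal L_{\theta,\rho}(x^\star,y^\star)=f(x^\star,y^\star)$, then $\Omega(2^d)$ calls are needed as $d\to\infty$.*

*(b) If $\mathcal L_{\theta,\rho}$ is replaced by $\mathcal L_\theta$ in (4), then no finite number of calls suffices, even on an interval.*

## 3 Key ideas in the proof

Take $b=\Gamma=1$ and $\rho\varepsilon\le\delta$, and ignore logarithms.

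**Step 1: Bounding the cost of a response.** Probe reaches accuracy $\gamma$ with $O(\gamma^{-2})$ calls and uses no smoothness. When the loss is about $u$ below $v$, accuracy $\gamma\approx\varepsilon u$ is enough. The max-player takes $O(u/(\rho\varepsilon))$ steps at this depth, so the phase costs $O(1/(\rho\varepsilon^3u))$. These costs form a geometric series dominated by $u\approx\delta$. Using the finest accuracy throughout would lose a factor $1/\delta$.

**Step 2: Showing that the output is an equilibrium.** We maintain $f(x,y)\le v$ and $s_\rho(x,y)\le\theta(v)$. Each acceptance lowers $v$ by at least $\delta/3$, so there are $O(1/\delta)$ acceptances. Each rejection exhibits a chain that restores the loss to within $\delta$. About $1/\omega$ consecutive rejections therefore certify (4).

**Step 3: Showing that no algorithm does better.** We arrange candidate stationary points in a tree of depth $N\approx1/\delta$ and degree $M\approx\delta/(\omega\rho\varepsilon)$. One hidden child of each node has the same slope as its parent. The other children are steeper by about $\varepsilon/N$. Only leaves can be equilibria, and a leaf is flat enough only if half of its path consists of hidden children. Finding one hidden child costs about $M(N/\varepsilon)^2$ calls.

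A query reveals information about every ancestor of the queried node, so these costs need not obviously add. We prove that they do by splitting the heavily queried part of the tree into paths.

## 4 Conclusion

Boundedness and Lipschitz continuity suffice for finding local min-max equilibria against a greedy max-player, once progress is measured at a positive scale. We determined the stochastic oracle complexity of this problem up to logarithms, in the range of Theorem 2.5. Our results are theoretical, and we have not tested the algorithm on GANs. The optimal cost for Lipschitz losses with exact oracles is not settled here.

## A The full algorithm

Fix a failure probability $\beta\in(0,1)$ and put $\Lambda=\log(3/\beta)$. The routine $\mathrm{Value}(x,y,u)$ averages $\lceil2b^2\Lambda/u^2\rceil$ oracle values at $(x,y)$.

---

**Algorithm 2** $\mathrm{Probe}(x,y,\gamma)$

1. Set $T=\lceil64\Gamma^2\Lambda/\gamma^2\rceil$, $\eta=\kappa\rho/(G\sqrt T)$, $z_0=y$ and $\Delta_1=0$.
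2. For $t=1,\dots,T$:
   - Draw $S_t$ uniformly from $[0,1]$ and $U_t$ uniformly from $\mathcal K_y$, independently.
   - Let $g_t$ be an oracle gradient at $\big(x,\ z_{t-1}+(S_t\Delta_t+U_t)/(T+1)\big)$.
   - Set $z_t=z_{t-1}+\Delta_t/(T+1)$.
   - Let $\Delta_{t+1}$ be the Euclidean projection of $\Delta_t+\eta g_t$ onto $\mathcal K_y$.
3. Return $\hat s=\max_{h\in\mathcal K_y}\langle\frac1T\sum_tg_t,h\rangle/\rho$ and $y^+=z_T$.

---

For the $\ell_\infty$-norm and box constraints, this is momentum ascent with batch size one and coordinatewise clipping.

## B Main result

**Setting parameters.** With $u_j=2^j\delta/3$, set
$$A=\lceil9b/\delta\rceil,\qquad r=\lceil\omega^{-1}\log(2A/p)\rceil,$$
$$C=\sum_{j=0}^J\Big(3+\frac{20u_j}{\rho\varepsilon}\Big),\qquad \beta=\frac{p}{2(1+Ar)C}.$$

A call to Value is *correct* if its error is at most $u$. A call to Probe is *correct* if
$$s_\rho(x,y)\le\hat s+\gamma\qquad\text{and}\qquad f(x,y^+)-f(x,y)\ge\rho(\hat s-\gamma). \tag{6}$$

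**Proposition B.1.** *Conditionally on the past, each subroutine call is correct with probability at least $1-\beta$. Also, $y^+\in y+\mathcal K_y$.*

*Proof.* For Value, this is Hoeffding's inequality. For Probe, write $F=f(x,\cdot)$ and $\mathcal K=\mathcal K_y$.

Each query point and each $z_t$ equals $y$ plus $1/(T+1)$ times a sum of at most $T+1$ elements of $\mathcal K$. Since $\mathcal K$ is convex and contains $0$, all these points lie in $y+\mathcal K$. We also have $|\langle g,h\rangle|\le\Gamma\rho$ whenever $\|g\|_2\le G$ and $h\in\mathcal K$.

By the theorems of Rademacher and Fubini, almost every $w$ is a point of differentiability of $f_\xi(x,\cdot)$ for almost every $\xi$. At such $w$, dominated convergence gives $\nabla F(w)=\mathbb E\nabla_yf_\xi(x,w)$. Each query point has a conditional density, because of $U_t$. Hence $\|g_t\|_2\le G$ almost surely, and
$$m_t:=\mathbb E[g_t\mid\text{rounds before }t]\in\partial_\rho f(x,y).$$

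For $z\in y+\frac T{T+1}\mathcal K$, put $H(z)=\mathbb EF(z+U/(T+1))$, with $U$ uniform on $\mathcal K$. Then $|H-F|\le\Gamma\rho/(T+1)$. The function
$$s\mapsto F\big(z_{t-1}+(s\Delta_t+U)/(T+1)\big)$$
is Lipschitz, and the chain rule applies to it for almost every $(s,U)$. Integration gives $H(z_t)-H(z_{t-1})=\langle m_t,\Delta_t\rangle/(T+1)$. Summing over $t$,
$$F(y^+)-F(y)\ge\frac{\sum_t\langle m_t,\Delta_t\rangle-2\Gamma\rho}{T+1}\ge\frac1T\sum_t\langle m_t,\Delta_t\rangle-\frac{3\Gamma\rho}{T+1}. \tag{7}$$

Next we use the regret argument of Zinkevich (2003). For $h\in\mathcal K$, nonexpansiveness of the projection gives
$$\|\Delta_{t+1}-h\|_2^2\le\|\Delta_t-h\|_2^2-2\eta\langle g_t,h-\Delta_t\rangle+\eta^2G^2.$$
Sum over $t$, use $\|h\|_2\le\kappa\rho$, and take the $h$ that defines $\hat s$. This yields
$$\frac1T\sum_t\langle g_t,\Delta_t\rangle\ge\rho\hat s-\frac{\Gamma\rho}{\sqrt T}. \tag{8}$$

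A sum of $T$ martingale differences in a Hilbert space, each of norm at most $a$, has norm at least $\tau$ with probability at most $2e^{-\tau^2/(2Ta^2)}$ (Pinelis, 1994). We apply this with $a=2G$, and we apply the one-sided Azuma inequality with increments bounded by $2\Gamma\rho$. Except with probability $3e^{-T\gamma^2/(32\Gamma^2)}\le\beta$, we get
$$\Big\|\frac1T\sum_t(g_t-m_t)\Big\|_2\le\frac{\gamma}{2\kappa},\qquad \frac1T\sum_t\langle g_t-m_t,\Delta_t\rangle\le\frac{\rho\gamma}2 .$$

Since $\frac1T\sum_tm_t\in\partial_\rho f(x,y)$, the first bound gives $s_\rho(x,y)\le\hat s+\gamma/2$. The second bound, together with (7) and (8), gives
$$F(y^+)-F(y)\ge\rho\big(\hat s-\gamma/2-4\Gamma/\sqrt T\big)\ge\rho(\hat s-\gamma).\qquad\square$$

**Proposition B.2.** *Let $v\in[-b,2b]$, and suppose all subroutine calls of $\mathrm{Respond}(x',y,v)$ are correct.*

1. *The successive points $w$ form a $(\theta(v)+\mu)$-chain for $f(x',\cdot)$.*
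2. *If it accepts with $(y',v')$, then $f(x',y')\le v'\le v-\delta/3$ and $s_\rho(x',y')\le\theta(v')$.*
3. *If it rejects, its last point satisfies $f(x',w)>v-\delta$.*
4. *It makes at most $C$ subroutine calls, and $O\big(\frac{\Lambda\Gamma^2b^2}{\varepsilon^2\delta^2}(1+\frac{\delta}{\rho\varepsilon})\big)$ oracle calls.*

*Proof.* A move is made only when $\hat s>\theta(v)+2\gamma$. By (6), it gains more than $\rho(\theta(v)+\gamma)$. Since $\gamma\ge\lambda\delta/9=\mu$, this proves part 1.

In phase $u$, Probe is called only at points with $f(x',w)\le v-u$. On acceptance, (6) gives
$$s_\rho(x',w)\le\theta(v)+3\gamma=\theta(v-u).$$
Since $u\ge\delta/3$, this proves part 2.

If phase $u$ ends without acceptance, then $f(x',w)>v-3u$. Taking $u=\delta/3$ proves part 3.

The same inequality shows that every phase $u$ after the first starts with $f(x',w)\ge v-6u$. This also holds in the first phase, because $6u_J\ge3b$. Each move gains more than $\rho\theta(v)\ge\rho\varepsilon/2$. So phase $u$ has at most $1+10u/(\rho\varepsilon)$ calls to Probe, and at most one more call than that to Value. This gives the bound $C$.

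Since $\varepsilon\le\Gamma$ and $u\le4b/3$, each of these calls costs $O(\Lambda\Gamma^2b^2/(\varepsilon u)^2)$. Part 4 now follows from $\sum_ju_j^{-2}=O(\delta^{-2})$ and $\sum_ju_j^{-1}=O(\delta^{-1})$. $\square$

**Lemma B.3.** *With probability at least $1-p/2$, all subroutine calls of Algorithm 1 are correct. In that case it visits at most $A$ states $(x,y,v)$ and calls Respond at most $1+Ar$ times. Every state satisfies*
$$-b\le f(x,y)\le v\le2b,\qquad s_\rho(x,y)\le\theta(v). \tag{9}$$

*Proof.* Consider the run up to its first incorrect call, if there is one. The initial response cannot reject, since rejection would give $f(x_0,w)>2b-\delta\ge b$.

By Proposition B.2, each acceptance establishes (9) and lowers $v$ by at least $\delta/3$. So there are at most $A$ acceptances, including the first. At most $r$ responses are run from each state.

The first incorrect call would therefore be among the first $(1+Ar)C$ subroutine calls. By Proposition B.1 and a union bound, it occurs with probability at most $p/2$. $\square$

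*Proof of Theorem 2.3.* For a state $(x,y,v)$, let $q(x,y,v)$ be the probability that $\mathrm{Respond}(x',y,v)$ makes only correct calls and rejects. The probability is over $x'\sim Q_{x,y}$ and the randomness of the response. Call the state *bad* if $q\le1-\omega$.

Conditionally on entering a bad state, the next $r$ responses are all correct rejections with probability at most $(1-\omega)^r\le p/(2A)$. Take a union bound over the first $A$ states and apply Lemma B.3. With probability at least $1-p$, all calls are correct and the final state $(x^\star,y^\star,v)$ is not bad.

On this event, (9) gives (3) and $\theta=\theta(v)\in[\varepsilon/2,7\varepsilon/8]$. By Proposition B.2, a correct rejection of $x'$ exhibits a chain showing that
$$\mathcal L_{\theta+\mu,\rho}(x',y^\star)>v-\delta\ge f(x^\star,y^\star)-\delta .$$
Since $q>1-\omega$, condition (4) holds at threshold $\theta+\mu$. It then holds at every smaller threshold.

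Multiplying the cost in Proposition B.2 by $1+Ar$ gives (5). Concatenating the chains of the accepted responses shows that $y^\star$ is reachable uphill. $\square$

## C Comparison of notions of local optimality

*Proof of Corollary 2.4.* (a) Every element of $\partial_\rho f(x^\star,y^\star)$ is within $\mu/3$ of $\nabla_yf(x^\star,y^\star)$ in the dual norm. Hence $\|\nabla_yf(x^\star,y^\star)\|_*\le\theta+\mu/3<\varepsilon^\star$.

Given a $(\theta+\mu)$-chain, traverse each of its steps linearly in time $\rho$. The speed is at most 1. By the mean value theorem, the derivative of the loss exceeds $\theta+\mu$ somewhere on each step. It therefore exceeds $\theta+2\mu/3>\varepsilon^\star$ on the whole step. Thus $\mathcal L_{\varepsilon^\star}\ge\mathcal L_{\theta+\mu,\rho}$, and (2) follows.

Now let $f_\xi$ be $b$-bounded with $L$-Lipschitz gradient. A gradient step in $y$ with step size $1/L$ gains at least $\|\nabla_yf_\xi\|_2^2/(2L)$. So (1) holds with $G^2=4bL$. For the $\ell_\infty$-norm we have $\Gamma^2=4dbL$ and
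$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|_1\le dL\|y-y'\|_\infty .$$
Take $\rho=\mu/(3dL)$ and $\delta=\omega=\varepsilon/2\le\varepsilon^\star$. Then $\delta/(\rho\varepsilon)=216\,dbL/\varepsilon^2$, and (5) becomes $\tilde O(d^2L^2b^5\varepsilon^{-8})$. Each proposal costs one further stochastic gradient.

(b) Write $F=f(x^\star,\cdot)$ and $y=y^\star$. Suppose a $(\theta+\mu)$-chain of $k$ steps leads from $y$ to $w$. For a point of differentiability $z\in y+\mathcal K_y$ we have $\|w-z\|\le2k\rho$. Weak concavity and (1) give
$$F(w)-F(y)\le\langle\nabla F(z),w-y\rangle+2\Gamma\rho+2Lk^2\rho^2.$$
This inequality persists when $\nabla F(z)$ is replaced by any $g\in\partial_\rho f(x^\star,y)$. Choose the $g$ attaining $s_\rho(x^\star,y)$. Since $(w-y)/k\in\mathcal K_y$, we have $\langle g,w-y\rangle\le k\rho\theta$. It follows that
$$k\mu<2\Gamma+2Lk^2\rho\le k\mu,$$
a contradiction. So every such chain has fewer than $k$ steps and gains at most $k\Gamma\rho\le\delta$. $\square$

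*Proof of Proposition 2.6.* Both parts hide a small perturbation from the algorithm, as is usual in nonsmooth lower bounds (Zhang et al., 2020; Kornowski & Shamir, 2022). Let $n$ be the number of calls.

(a) Let $Z\subset\mathbb R^d$ be a Poisson process with an expected five points in each ball of radius $\rho$. Put
$$f(x,y)=\max\{0,\ 2\varepsilon\rho-G\operatorname{dist}(y,Z)\}.$$
Run the algorithm with all answers equal to zero. Its queries and output are then independent of $Z$. Except with probability $5(n+1)2^{-d}$, all of them are farther than $\rho/2$ from $Z$. In that case this is also the true run, and the output has loss zero.

Except with probability $e^{-5}$, some point of $Z$ lies within $\rho$ of the output. The step to that point gains $2\varepsilon\rho$. So the success probability is at most $5(n+1)2^{-d}+e^{-5}$.

(b) Let $R=b/(2\varepsilon)$, $\mathcal X=\{\pm1\}$ and $\mathcal Y=[-R,R]$. Let $Q$ always flip the sign of $x$. Draw $a$ uniformly from $[-R/2,0]$, and fix a small $h>0$. Put $f(x,y)=\psi(xy)$, where $\psi(t)=2\varepsilon t$ outside $[a,a+2h]$. On the two halves of that interval, $\psi$ has slopes $0$ and $4\varepsilon$.

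Condition (3) forces either $xy\ge R-\rho$ or $xy\in[a-\rho,a+h+\rho]$. In the first case $f(x,y)\ge0.9b$. After the flip, a strictly increasing path cannot cross the flat piece, so $\mathcal L_\theta(-x,y)\le0$. This case is therefore not an equilibrium.

Compare with the run on the loss $2\varepsilon xy$. Its queries meet the perturbed interval with probability at most $4nh/R$. Its output falls in the second case with probability at most $(4\rho+2h)/R$. Since $\rho\le R/10$, the sum is below $1/2$ for small $h$. $\square$

## D Lower bound

### D.1 A search problem on a tree

Take the complete $M$-ary tree of depth $N$. Each internal node $w$ has one *marked* child $\pi(w)$, chosen uniformly and independently. For a node $c$, let $e(c)$ count the unmarked non-root nodes on the path from the root to $c$, including $c$.

Let $0<\nu N\le m_0\le1/2$. A query at $c$ returns an independent sign $\sigma\in\{\pm1\}$ with mean $m_0-\nu e(c)$.

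**Lemma D.1.** *Let $M$ exceed a sufficiently large absolute constant, and put $W=NM/\nu$. Suppose an algorithm with $n$ queries finds a leaf $c$ with $e(c)\le N/2$ with probability at least $2/3$. Then $n=\Omega\big(NM/(\nu^2\log W)\big)$.*

The use of likelihood ratios below follows lower bounds for identifying the best arm of a bandit (Mannor & Tsitsiklis, 2004).

*Proof.* By averaging, assume that the algorithm is deterministic. Put $k=\lceil1/(100\nu^2\log W)\rceil$, so that $k\le\nu^{-2}$. Append $k$ queries at the output leaf. There are now at most $Kk$ queries, where $K=n/k+1$. It suffices to prove $K=\Omega(NM)$, and we may assume $K\le NM$.

A query *visits* all non-root nodes on the path to the queried node. A node becomes *heavy* when its $k$-th visit is issued, before that query is answered.

*Step 1: The first $k-1$ visits reveal little.* Consider a query visiting $c$. Let $m^-$ be its mean if $c$ is counted as unmarked and all other nodes on its path keep their true marks. Let $m^+=m^-+\nu$. Both numbers lie in $[0,1/2]$.

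Let $\mathrm{LR}_c$ be the running product of $(1+m^+\sigma)/(1+m^-\sigma)$ over the answered visits to $c$. Let $\mathcal G$ be the event that, for every $c$, this product stays in $[1/2,2]$ throughout the first $k-1$ visits.

Condition on $\pi$. Each increment of $\log\mathrm{LR}_c$ lies in $[-2\nu,2\nu]$. Its conditional mean is, up to sign, a KL divergence between signs with means $m^+$ and $m^-$. This is at most the corresponding $\chi^2$-divergence, which is at most $2\nu^2$. The total drift over $k-1$ visits is thus at most $0.02$.

Leaving $[1/2,2]$ therefore requires a martingale deviation above $1/2$. For $k>1$, the maximal Azuma–Hoeffding inequality bounds its probability by
$$2\exp\Big(-\frac1{32(k-1)\nu^2}\Big)\le2W^{-3}.$$
For $k=1$ the probability is zero.

At most $NKk\le W^2/M$ nodes are visited. Apply the bound to each of them, conditionally on the history before its first visit. This gives
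$$\Pr(\mathcal G^c)\le\frac2{MW}. \tag{10}$$

*Step 2: A newly heavy node is unlikely to be marked.* List the heavy nodes $c_1,c_2,\dots$ in the order in which they become heavy, from the top down within a query. Let $\mathcal F_i$ be generated by the answers received before $c_i$ becomes heavy, together with the marks of $c_1,\dots,c_{i-1}$. It determines $c_i$.

Let $Z_i$ be the indicator that $c_i$ is marked and at most $M/2$ of its siblings precede it in the list. If $c_i$ does not exist, put $Z_i=0$, and let $\mathcal F_i$ contain all answers and the marks of all heavy nodes. We claim that
$$\Pr(Z_i=1,\ \mathcal G\mid\mathcal F_i)\le8/M. \tag{11}$$

Let $w$ be the parent of $c_i$, and condition also on $\pi(w')$ for all $w'\ne w$. We may assume that at most $M/2$ children of $w$ precede $c_i$ and that none of them is marked. Otherwise $Z_i=0$.

At least $M/2$ children remain, including $c_i$, and each has at most $k-1$ answered visits. A query visits at most one child of $w$. Hence their ratios $\mathrm{LR}_c$ are determined by the conditioning. By Bayes' rule, the posterior of $\pi(w)$ on these children is proportional to $\mathrm{LR}_c$.

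If one of these ratios lies outside $[1/2,2]$, then $\mathcal G$ fails. Otherwise the posterior probability of $c_i$ is at most $2/(M/4)$. This proves (11).

Put $D_i=\Pr(\mathcal G^c\mid\mathcal F_i)$ and $Z_i'=Z_i\mathbf 1[D_i\le1/M]$. Then $Z_i'$ is $\mathcal F_{i+1}$-measurable, and (11) gives
$$\mathbb E[Z_i'\mid\mathcal F_i]\le q:=9/M. \tag{12}$$
The sequence $D_i$ is a nonnegative martingale. By Doob's maximal inequality and (10), we have $Z_i'=Z_i$ for all $i$, except with probability $2/W\le1/6$.

*Step 3: Counting along paths.* The heavy nodes and the root form a subtree. Distinct leaves of this subtree are visited by disjoint sets of at least $k$ queries. So it has at most $K$ leaves.

Partition the heavy nodes into *strands*. A node continues its parent's strand if the parent is not the root and the node is its first heavy child. Every other heavy node starts a new strand. Each strand is a downward path ending at a different leaf of the subtree, so there are at most $K$ strands. Number them in order of creation.

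Let $Z'_{j,a}$ be the variable $Z'$ of the $a$-th node of strand $j$, or zero if there is no such node. Define
$$X_j=\max_{l\ge0}\Big(\sum_{a\le l}Z'_{j,a}-\frac l4\Big).$$
Whether $c_i$ is the $a$-th node of strand $j$ is determined by $\mathcal F_i$. By (12) and successive conditioning, any $h$ prescribed variables of one strand all equal 1 with probability at most $q^h$. For $q\le1/32$, a union bound gives
$$\mathbb EX_j\le\sum_{l\ge1}l\,2^l\,q^{\lfloor l/4\rfloor+1}\le C_1q,$$
where $C_1=\sum_{l\ge1}l\,2^l32^{-\lfloor l/4\rfloor}<\infty$.

The path to the output is heavy and consists of initial segments of distinct strands. So the sum of $Z'$ along it is at most $N/4+\sum_jX_j$.

A marked node on this path has $Z=0$ only if its parent has more than $M/2+1$ heavy children. In any rooted tree, summing the number of children minus one over the internal nodes gives the number of leaves minus one. So there are at most $2K/M$ such parents.

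With probability at least $2/3-1/6=1/2$, the output path has at least $N/2$ marked nodes and $Z'=Z$. On that event,
$$N/4\le\sum_jX_j+2K/M.$$
The right side is always nonnegative. Taking expectations gives $N/8\le(9C_1+2)K/M$, so $K=\Omega(NM)$. $\square$

### D.2 The hard losses

Set
$$N=\Big\lfloor\frac b{100\delta}\Big\rfloor,\quad \ell=\frac\delta{3\varepsilon},\quad R=6N\ell,\quad B=\Big\lfloor\frac1\omega\Big\rfloor,\quad M=B\Big\lfloor\frac\ell{4\rho}\Big\rfloor,$$
and let $m_0=6\varepsilon/G$ and $\nu=4\varepsilon/(GN)$. For small $\zeta$, Lemma D.1 applies, and we have $N\ge1$, $3\varepsilon\rho\le\delta/2$ and $G\rho\le b/4$. Let $\mathcal Y$ be $[0,R]$ or $\mathbb R$.

**Labels and cells.** Split the children of each internal node $w$ into $B$ equal groups. The set $\mathcal X$ consists of a label $(w,j)$ for each group $j$ of each $w$, and one further label $x_\circ$.

If a node $c$ has depth $t$ and is the $i$-th member of its group, its *cell* is
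$$I_c=\big(t\ell+4\rho(i-1),\ t\ell+4\rho i\big)\subseteq\big(t\ell,(t+1)\ell\big).$$
Let $\phi_c$ be continuous and zero outside $I_c$. Inside $I_c$, it has slopes $1,-1,1$ on consecutive pieces of lengths $\rho,2\rho,\rho$.

**Losses.** Let the $\xi_c$ be independent signs with means $m_0-\nu e(c)$. Write $[y]$ for $y$ clipped to $[-R,R]$. For a group $(w,j)$ whose members have depth $t$, put
$$f_\xi((w,j),y)=3\varepsilon[y]-4\delta t+\frac G2\sum_{c\text{ in the group}}\xi_c\phi_c(y).$$
Also put $f_\xi(x_\circ,y)=-3\varepsilon\min\{|y|,2R\}$.

These functions are $G$-Lipschitz in $y$. Their absolute values are at most $\max\{12\delta N,\ 10\delta N+G\rho/2\}\le b/4$. Thus (1) holds.

The mean loss of a group label is nondecreasing in $y$. On the middle piece of $I_c$, its slope is
$$a_c=2\varepsilon e(c)/N.$$
Elsewhere in $(-R,R)$, its slope is at least $3\varepsilon$. For the root, put $a_c=0$.

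**Proposals.** At $x_\circ$, the kernel $Q$ chooses uniformly among the $B$ groups of children of the root. At a group label, suppose $y$ lies in the cell of a non-leaf member $c$. Then $Q$ chooses uniformly among the labels $(c,1),\dots,(c,B)$. In every other case it proposes $x_\circ$. This kernel does not depend on the marks.

**Lemma D.2.** *Let $y\in\mathcal Y\cap[-\rho,R+\rho]$ and $0\le\theta\le\varepsilon$. Suppose $(x,y)$ is a $(\theta,\delta,\omega)$-equilibrium at scale $\rho$. Then $x$ is a group label, and $y\in I_c$ for a leaf $c$ of that group with $e(c)\le N/2$.*

*Proof.* Suppose first that $x=x_\circ$. If $y>\rho$, then $s_\rho(x,y)=3\varepsilon$, contradicting (3). So $|y|\le\rho$. In this case let $c$ be the root.

Suppose next that $x$ is a group label. If $y\ge R-\rho$, then $f(x,y)\ge2\delta N-3\varepsilon\rho>\delta$. The proposal is $x_\circ$, where the loss is never positive, so (4) fails. Hence $y<R-\rho$ and $\rho\in\mathcal K_y$.

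It follows that $s_\rho(x,y)$ is at least the smallest slope within distance $\rho$ of $y$. By (3), the point $y$ is within $\rho$ of an interior point of the middle piece of some cell with $a_c\le\theta$. Thus $y\in I_c$.

In both cases we have a node $c$, of depth $t$ say, such that
$$a_c\le\theta,\qquad y<(t+1)\ell,\qquad f(x,y)\ge-3\delta t-\delta/2 .$$

Suppose $c$ is not a leaf. With probability $1/B\ge\omega$, the proposal $x'$ is the group containing $\pi(c)$. The middle piece $[\alpha,\alpha+2\rho]$ of the cell of $\pi(c)$ lies to the right of $y$. Its slope is $a_{\pi(c)}=a_c\le\theta$.

A $\theta$-chain for $f(x',\cdot)$ moves only to the right. Its first point at or beyond $\alpha$ lies in $[\alpha,\alpha+\rho)$. A further step would stay in the middle piece and gain at most $\theta\rho$, so the chain ends there. Therefore
$$\mathcal L_{\theta,\rho}(x',y)\le f(x',(t+2)\ell)=-3\delta t-2\delta<f(x,y)-\delta .$$
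This contradicts (4). So $c$ is a leaf, and $a_c\le\varepsilon$ gives $e(c)\le N/2$. $\square$

*Proof of Theorem 2.5.* Let the oracle return right derivatives at kinks. Each answer is then a known function of at most one sign $\xi_c$. So each oracle call can be simulated with at most one query to the tree.

If $\mathcal Y=[0,R]$, Lemma D.2 applies to every output. If $\mathcal Y=\mathbb R$, an uphill step for a group label goes to the right from a point below $R$. An uphill step for $x_\circ$ decreases $|y|$. Hence every point reachable uphill from $0$ lies in $[-\rho,R+\rho]$, and Lemma D.2 applies again.

A successful algorithm therefore solves the problem of Lemma D.1. Finally,
$$\frac{NM}{\nu^2}=\frac{G^2N^3M}{16\varepsilon^2}=\Theta(\mathcal N),\qquad \log W=O(\log\mathcal N).\qquad\square$$

**Remark D.3.** *The lower bound also holds for jointly Lipschitz losses with $\mathcal X=\mathbb R$.* Place the labels at integers, with copies of $x_\circ$ at the unused ones. If $x$ is at distance $\tau$ from its nearest integer $\bar x$, put
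$$f_\xi(x,y)=\min\{1,2-4\tau\}\,f_\xi(\bar x,y)+3b\min\{\tau,1/4\}.$$
For $\tau\le1/4$, use the proposals of $\bar x$. An equilibrium at $x$ is then also one at $\bar x$. For $\tau>1/4$, propose $x_\circ$. The loss there is at least $b/2$, so (4) fails. Each answer still depends on at most one sign. Rescaling the $x$-axis makes the Lipschitz constant in $x$ as small as desired.
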